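# How well do inequalities with small coefficients approximate the bipartite induced subgraph polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fouilhoux and Mahjoub strengthened the odd cycle relaxation of the bipartite induced subgraph problem by wheel and path-cycle inequalities. In this paper we determine how much such cuts can achieve in planar graphs of maximum degree three, the integrality gap being measured on the weight of the deleted nodes. We first show that the inequalities of their Branch-and-Cut algorithm leave the worst-case gap at 3/2. Our main result is that all valid inequalities with coefficients in $\{0,\dots,K\}$, taken together, leave a worst-case gap of $1+\Theta(\log\log K/\log K)$ in these graphs. The lower bound comes from an explicit construction, which also limits the known lifting operations. The upper bound needs only inequalities derived from at most $K$ odd cycles.

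*Keywords:* Bipartite induced subgraph; Polytope; Planar graph; Integrality gap; Lifting

## 1. Introduction

Let $G=(V,E)$ be a graph. A *transversal* of $G$ is a node set that meets every odd cycle. Given weights $w\in\mathbb R_+^V$, let $\tau(w)$ be the minimum weight of a transversal. Transversals are the complements of the node sets that induce bipartite subgraphs, so computing $\tau(w)$ is equivalent to the *bipartite induced subgraph problem* (BISP). In its application to via minimization, the deleted weight $\tau(w)$ is the quantity of interest [8,12].

Call a graph *subcubic* if its maximum degree is at most three. The BISP is NP-hard in planar graphs of maximum degree four [8] and polynomial in planar subcubic graphs [2,8].

Let $P(G)$ be the bipartite induced subgraph polytope. We use the variables $y=\mathbf 1-x$, which turn $P(G)$ into
$$\bar P(G)=\operatorname{conv}\{\chi^X \mid X \text{ is a transversal of } G\}.$$
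Its nontrivial facets are defined by inequalities $ay\ge\beta$ with $a\in\mathbb Z_+^V$ and $\beta\in\mathbb Z_+$. We call $\beta$ the *defect* of such an inequality. The *gap* of a relaxation $Q\supseteq\bar P(G)$ is the least $\gamma\geq 1$ such that $\tau(w)\le\gamma\, wy$ for all $w\ge0$ and $y\in Q$.

Barahona and Mahjoub [5] found several classes of facets of $P(G)$ and showed that complicated ones occur even in series-parallel graphs. Fouilhoux and Mahjoub [12] introduced the wheel and path-cycle inequalities and three lifting operations, and asked for further classes of facets. Path-cycles are planar and subcubic, and their inequalities have $0/1$ coefficients. It is thus natural to ask how closely inequalities with small coefficients approximate $\bar P(G)$ in these graphs.

Let $Q_K(G)$ be the set of $y\in[0,1]^V$ that satisfy all valid inequalities of defect at most $K$. Let $Q'_K(G)$ be the set of those that satisfy all valid inequalities with $a\in\{0,\dots,K\}^V$, whatever their defect. A coefficient larger than $\beta$ can be lowered to $\beta$, so $Q'_K(G)\subseteq Q_K(G)$. Let $\gamma(K)$ and $\gamma'(K)$ be the suprema of the gaps of $Q_K(G)$ and $Q'_K(G)$ over planar subcubic graphs. We prove that there are constants $c_1,c_2>0$ such that, for all $K\ge4$,
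$$1+c_1\frac{\log\log K}{\log K}\ \le\ \gamma'(K)\ \le\ \gamma(K)\ \le\ 1+c_2\frac{\log\log K}{\log K}.\tag{1}$$
Thus coefficients of size $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ are necessary and sufficient to guarantee a gap of $1+\varepsilon$ in this class. By contrast, in the edge version of the problem, the trivial and odd cycle inequalities describe the polytope of every planar graph [4].

Comparing classes of inequalities by a worst-case ratio follows Goemans [13]. Goemans and Williamson [14] showed that the odd cycle relaxation has bounded gap in planar graphs, and Berman and Yaroslavtsev [6] obtained the bound $12/5$. Inequalities of bounded defect have bounded pitch in the sense of Bienstock and Zuckerberg [7]. Faenza et al. [10] studied the strength of bounded pitch inequalities for the minimum knapsack problem. Facets with large and varied coefficients are known for other polynomially solvable problems, see for instance [17]. Such results concern exact descriptions and do not by themselves give a gap. We know of no earlier bound of the type (1) for the BISP.

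The paper is organized as follows. In Section 2 we describe $\bar P(G)$ by packings of odd cycles and evaluate the relaxation of [12]. In Section 3 we construct the graphs that give the lower bound in (1). In Section 4 we prove the upper bound. We end this section with some notation.

Graphs are finite and simple, and logarithms are in base 2. For a vector $y$ and a set $W$ we write $y(W)=\sum_{v\in W}y(v)$, and for a cycle $C$ we write $y(C)=y(V(C))$. The *interior* of a cycle of a plane graph is the set of faces it encloses. A family of cycles is *laminar* if any two interiors are disjoint or nested. Families may contain repeated members.

## 2. Valid inequalities for $\bar P(G)$

In this section we describe the inequalities used in both bounds. The first two lemmas are a polyhedral form of the known reduction from nodes to edges in subcubic graphs [2,8]. The uncrossing argument is standard, see [11].

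Let $\lambda$ assign nonnegative weights to the odd cycles of $G$, and let $|\lambda|$ be their sum. The *load* of an edge is the total weight of the cycles containing it. Let $\ell_\lambda(v)$ be the largest load of an edge incident with $v$, or $0$ if there is none.

**Lemma 2.1.** *If $G$ is subcubic, then the following inequality is valid for $\bar P(G)$:*
$$\sum_{v\in V}\ell_\lambda(v)\,y(v)\ge|\lambda|.\tag{2}$$

**Proof.** Let $X$ be a transversal, and colour $G-X$ properly with two colours. Colour the nodes of $X$ one at a time, giving each a colour used by at most one of its coloured neighbours. Each node of $X$ creates at most one monochromatic edge, and this edge is incident with it. Every odd cycle contains a monochromatic edge, so $\ell_\lambda(X)\ge|\lambda|$. $\square$

Inequalities (2) will be called *load inequalities*.

**Lemma 2.2.** *Let $G$ be a plane subcubic graph and $w\in\mathbb Q_+^V$. There is a rational $\lambda$ with laminar support such that $\ell_\lambda\le w$ and $|\lambda|\ge\tau(w)$.*

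**Proof.** Give each edge $uv$ the capacity $\min(w(u),w(v))$. An edge set that meets all odd cycles has capacity at least $\tau(w)$. In a planar graph, the minimum capacity of such a set equals the maximum of $|\lambda|$ subject to no load exceeding its capacity [4,9].

Among the maximizers, choose $\lambda$ to minimize $\sum_C\lambda_C|C|$. Subject to this, minimize $\sum_C\lambda_C|S_C|\,|F\setminus S_C|$, where $F$ is the set of faces and $S_C$ is the interior of $C$. We may take $\lambda$ rational.

For $S\subseteq F$, let $\partial S$ be the set of edges with exactly one side in $S$. This set is a disjoint union of cycles, and the parity of $|\partial S|$ is additive in $S$.

Suppose that two cycles $C,C'$ of the support have interiors $S,S'$ that are neither disjoint nor nested. In one of the pairs $\{S\cap S',S\cup S'\}$ and $\{S\setminus S',S'\setminus S\}$, both boundaries have odd size and so contain odd cycles. These two boundaries use no edge more often than $C$ and $C'$ do. Move a small weight from $C$ and $C'$ to the two new odd cycles. By the first minimality, the new cycles are the whole boundaries. The second sum then strictly decreases, a contradiction. $\square$

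Every cycle through a node $v$ uses two of its at most three edges. Hence
$$\sum_v\ell_\lambda(v)y(v)\ge\frac23\sum_C\lambda_C\,y(C)\qquad\text{for all } y\ge0.\tag{3}$$
By Lemma 2.2, the odd cycle inequalities $y(C)\ge1$ therefore give a gap of at most $3/2$ in planar subcubic graphs.

We now consider the cuts of [12]. A *path-cycle* of even order $p\geq 2$ consists of a chain of odd cycles $C_1,\dots,C_p$, in which consecutive cycles share a path, and of a path from $C_1$ to $C_p$. It is a subdivision of a 3-connected cubic planar graph on $2p$ nodes. Each $C_i$ bounds one of its $p+2$ faces and contains at most four nodes of degree three. When all faces are odd, its node set $W$ gives the *path-cycle inequality* $y(W)\ge p/2+1$. In a subcubic graph, a lifted odd wheel has three spokes, and its inequality is a path-cycle inequality with $p=2$.

**Theorem 2.3.** *Over planar subcubic graphs, the relaxation given by the trivial, odd cycle, clique, wheel, lifted odd wheel and path-cycle inequalities has worst-case gap $3/2$.*

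**Proof.** Only the lower bound remains to be shown. Take a rhombus of $n=4k^2$ cells of the hexagonal lattice. It has $2n+O(k)$ nodes. Partition the cells into adjacent pairs, and subdivide once the common edge of each pair. All bounded faces are now odd. Giving each of them weight $1/2$ in Lemma 2.1 yields $\tau(\mathbf 1)\ge n/2$.

Let $y=1/6$ on the lattice nodes and $y=0$ on the others. Then $y(V)=n/3+O(k)$ and the odd cycle inequalities hold. As there is no triangle, it suffices to check the path-cycle inequalities.

Consider a path-cycle of order $p$, and let $n_2$ be the number of lattice nodes that have degree two in it. We need $2p+n_2\ge3p+6$, that is, $n_2\ge p+6$.

At a lattice node of degree two there is one angle of $120^\circ$ and one of $240^\circ$. At a node of degree three all angles are $120^\circ$. In each bounded face the angles of $120^\circ$ outnumber those of $240^\circ$ by six, and in the outer face the reverse holds.

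Let $\pi$ be the number of lattice nodes on the outer face. A lattice cycle enclosing $q$ cells has length at least $2\lceil\sqrt{12q-3}\,\rceil$ [15], and here $q\ge p+1$. Thus $\pi\ge12$ if $p=2$, $\pi\ge16$ if $p=4$, and $\pi\ge18$ if $p\ge6$.

If $p\le4$, the outer face gives $n_2\ge(\pi+6)/2\ge p+6$. If $p\ge6$, every face, including the outer one, has at least six angles of $120^\circ$. The face bounded by $C_i$ then has at least two of them at nodes of degree two. Hence $n_2\ge2p\ge p+6$. $\square$

## 3. Construction of graphs with a large gap

Let $h$ be a positive integer. We call an inequality $ay\ge\beta$ with $a\ge0$ *$h$-narrow* if its positive coefficients lie in the union of $h$ intervals $[\alpha_i,h\alpha_i]$, where $\alpha_i>0$. In this section we prove the following.

**Theorem 3.1.** *For every $h\geq 1$ there is a planar subcubic graph $G_h$ for which the relaxation given by the trivial inequalities and all valid $h$-narrow inequalities has gap at least $1+1/(28800\,h)$.*

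### 3.1. The graphs

The graph is assembled from trees, called *junctions*. Each has distinguished paths, called *strands*, and distinguished nodes, called *centres*. There are three types (see Fig. 1).

- **Type A** is a path $x_1tx_2x_3t'x_4$ with pendant edges $ts$ and $t's'$. Its centres are $t$ and $t'$. Its *long* strand joins $x_1$ to $x_4$. Its *lower short* strands are $x_1ts$ and $stx_2$, and its *upper short* strands are $x_3t's'$ and $s't'x_4$.
- **Type B** is a path $b_r\dots b_0\,t\,c_0\dots c_r$ with a pendant edge $ts$, where $r=4h$. Its centre is $t$. For $j=1,\dots,r$, its $j$th *long* strand joins $b_j$ to $c_j$. Its *short* strands are $b_0ts$ and $stc_0$.
- **Type O** is a single edge, which is its only strand. It has no centre.

```
                    s'            b_r             c_r
                    |              :               :
 x1 - t - x2 - x3 - t' - x4       b_1             c_1
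      |                            |               |
      s                           b_0 ---- t ---- c_0
                                           |
                                           s
```
Fig. 1. Junctions of types A and B.

To *link* two strands of different junctions, we join their ends by two disjoint new paths, called *arcs*. Each arc has length two or three, chosen so that the strands and arcs form an odd cycle. This cycle is a *ring*. We *mark* one internal node of each arc.

Let $d=2h+2$, and consider words $u$ over $\{1,\dots,r\}$. If the last letter of $u$ is less than $r$, let $u^+$ be obtained by increasing it by one. Take a junction $A_u$ of type A for $1\le|u|\le d$, and a junction $B_u$ of type B for $0\le|u|\le d-1$. The graph $G_h$ is obtained by the following links.

1. Link the $j$th long strand of $B_u$ to the long strand of $A_{uj}$. Call this ring $C_{uj}$.
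2. For $1\le|u|\le d-1$, link one short strand of $B_u$ to an upper short strand of $A_u$. If $u^+$ exists, link the other to a lower short strand of $A_{u^+}$.
3. Link every unused short strand to a new junction of type O.

Counting the strand ends at each node shows that $G_h$ is subcubic.

To see that $G_h$ is planar, draw the path of $B_u$ as a letter U, with $s$ outside it. Draw the arcs of $C_{uj}$ and the long strand of $A_{uj}$ as a horizontal rung from $b_j$ to $c_j$. The upper short strands of $A_{uj}$ face upwards and the lower ones downwards. Just above the $j$th rung, draw $B_{uj}$ and its descendants recursively, in a small disc with the nodes $b_0,s,c_0$ of $B_{uj}$ on its boundary. The links of step 2 join this disc to the rungs below and above it, each by two parallel arcs. Those of step 3 are pendant. Pairing the ends of linked strands in the order given by the drawing, we obtain no crossing.

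The *network* is the graph whose nodes are the junctions and whose edges are the rings. It is simple and bipartite, with types A and B on opposite sides.

### 3.2. Proof of Theorem 3.1

Let $y^0$ equal $1/2$ on the marked nodes and $0$ elsewhere. An edge $e$ is *central* if it is incident with a centre. This centre is unique and is denoted by $t_e$. Let $U_C$ be the pair of marked nodes of a ring $C$, and set
$$\Delta_e=\chi^{\{t_e\}}-\frac12\sum_{\text{rings } C\ni e}\chi^{U_C},\qquad \bar y=y^0+\frac1{72}\sum_{e\text{ central}}\Delta_e .$$

**Claim 1.** *If $0\le\theta_e\le1/36$ for every central edge $e$, then $y^0+\sum_e\theta_e\Delta_e\in\bar P(G_h)$.*

**Proof.** A central edge occupies one of nine positions, six in type A and three in type B. Classify the central edges of the junctions $A_u$ and $B_u$ by position, by the parity of $|u|$, and by the parity of the last letter of $u$ (taken as even for the empty word). This gives 36 classes. By convexity, it suffices to show that $y^0+\sum_{e\in I}\Delta_e\in\bar P(G_h)$ for every subset $I$ of one class.

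Call a junction *active* if it contains an edge of $I$, and call a ring *forced* if it contains one. The active junctions lie on one side of the network, so a forced ring contains exactly one edge of $I$.

By the parity conditions, two active junctions of type B have no common neighbour. An active junction $A_{uj}$ can share only the neighbour $B_u$ with another active junction. Hence the rings incident with active junctions form a forest in the network.

Let $\mathcal F$ be the spanning subforest of the network formed by the forced rings. Every other ring joins two different components of $\mathcal F$. Indeed, either it belongs to the larger forest just described, or one of its ends is isolated in $\mathcal F$.

Colour each junction with two colours so that its monochromatic edges are exactly those of $I$. There are two choices for each junction. Call an arc *frustrated* if the colours of its ends do not extend to a proper colouring of the arc. Since rings are odd, an unforced ring has exactly one frustrated arc, and a forced ring has none or two. Exchanging the colours in one junction of a ring changes the state of both its arcs.

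Since $\mathcal F$ is a forest, we can choose the colourings so that no forced ring has a frustrated arc. Now exchange the colours in each component of $\mathcal F$ independently with probability $1/2$. Delete the nodes $t_e$ for $e\in I$ and the marked nodes of the frustrated arcs. The remaining graph is bipartite. Each arc of an unforced ring is frustrated with probability $1/2$. The expected incidence vector of the deleted set is therefore $y^0+\sum_{e\in I}\Delta_e$. $\square$

Let $ay\ge\beta$ be a valid $h$-narrow inequality. Give each ring the weight $\lambda_C=a(U_C)/2$. At a centre $t$, each of the three pairs of incident edges has a *turn weight*, namely the total weight of the rings using that pair. The *spread* of $t$ is its largest turn weight minus its smallest. Let $D$ be the sum of all spreads.

**Claim 2.** *We have $\beta\le|\lambda|$ and $a\bar y\ge\beta+D/72$.*

**Proof.** By Claim 1, $\beta\le ay^0=|\lambda|$. Choosing $\theta_e=0$ when $a\Delta_e\ge0$ and $\theta_e=1/36$ otherwise gives
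$$\beta\le a\bar y-\frac1{72}\sum_e|a\Delta_e|.$$
Now $a\Delta_e$ is $a(t_e)$ minus the load of $e$. The load of an edge at a centre $t$ is the sum of two of the three turn weights. Hence the largest and smallest loads at $t$ differ by the spread of $t$, and $\sum_e|a\Delta_e|\ge D$. $\square$

Put $z_u=\lambda_{C_u}$ and $Z_u=\sum_{j=1}^r z_{uj}$. Thus $z_u$ is a turn weight at both centres of $A_u$, and $Z_u$ is a turn weight at the centre of $B_u$. Define
$$\sigma_u=|z_u-Z_u|\quad(1\le|u|\le d-1),\qquad \nu_u=\sum_{j<r}|z_{uj}-z_{u(j+1)}|\quad(1\le|u|\le d-2).$$

By the links of step 2, $\sigma_u$ is at most the sum of the spreads at the upper centre of $A_u$ and the centre of $B_u$. Likewise, $|z_u-z_{u^+}|$ is at most that sum plus the spread at the lower centre of $A_{u^+}$. Therefore
$$D':=\sum_u\sigma_u+\sum_u\nu_u\le2D.\tag{4}$$

Every positive $z_u$ is the mean of two coefficients, so it lies in an interval $[\alpha_i/2,h\alpha_i]$. Let $\psi(z)$ be the number of indices $i$ with $\alpha_i/2\le z$, and put $f(z)=z\psi(z)$. The function $\psi$ is nondecreasing and at most $h$. Moreover $f(z_u)\ge z_u$, and
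$$\psi(z)\le\psi(z_u)-1\qquad\text{whenever } 0\le z<z_u/(2h).\tag{5}$$

**Claim 3.** *For $1\le|u|\le d-2$,*
$$\sum_{j=1}^r f(z_{uj})\le f(z_u)-z_u+4h(\sigma_u+\nu_u).$$

**Proof.** Let $\zeta=\max_jz_{uj}$. The smallest $z_{uj}$ is at most $Z_u/r$, so $\zeta\le\nu_u+Z_u/(4h)$. We distinguish three cases.

*Case 1: $\zeta>z_u$.* Then $Z_u\le\zeta+\sigma_u\le\sigma_u+\nu_u+Z_u/4$. The left side is at most $hZ_u\le\frac43h(\sigma_u+\nu_u)$, which suffices since $f(z_u)\ge z_u$.

*Case 2: $z_u/(2h)\le\zeta\le z_u$.* Then $z_u\le2h\nu_u+(z_u+\sigma_u)/2$, that is, $z_u\le4h\nu_u+\sigma_u$. The left side is at most $Z_u\psi(z_u)\le f(z_u)+h\sigma_u$. Adding these two bounds gives the claim.

*Case 3: $\zeta<z_u/(2h)$.* By (5), the left side is at most $Z_u(\psi(z_u)-1)\le f(z_u)-z_u+h\sigma_u$. $\square$

Let $M_i=\sum_{|u|=i}z_u$ and $M=M_1+\dots+M_d$. By the definition of $\sigma_u$, we have $|M_i-M_1|\le D'$ for all $i$. Summing Claim 3 over the levels $1,\dots,2h$ gives
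$$2h(M_1-D')\le\sum_{i=1}^{2h}M_i\le hM_1+4hD'.$$
Thus $M_1\le6D'$. By (4), every $M_i$ is at most $14D$, and so $M\le14dD\le56hD$.

The turn weights of the long strands sum to $3M$ over all centres. At each centre, each of the two other turn weights exceeds the long one by at most the spread. Hence the rings of steps 2 and 3 have total weight at most $6M+2D$, and
$$|\lambda|\le7M+2D\le400hD.$$
By Claim 2, $a\bar y\ge(1+\delta)\beta$, where $\delta=1/(28800h)$. Therefore $\bar y/(1+\delta)$ lies in the relaxation.

It remains to exhibit an objective function. Give weight $\lambda^*_C=r^{-|u|}$ to the ring $C_u$ and to every ring with a short strand in $A_u$ or $B_u$. This is consistent, and all spreads of $\lambda^*$ are zero. Let $w=\ell_{\lambda^*}$. Then $w\Delta_e=0$ for every central edge $e$. By Lemma 2.1,
$$w\bar y=wy^0=|\lambda^*|\le\tau(w).$$
The gap is thus at least $1+\delta$, and the proof of the theorem is complete. $\square$

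### 3.3. Applications

Let $h$ be the least integer with $h^h\ge K$. The intervals $[h^{i-1},h^i]$, $i=1,\dots,h$, cover $[1,K]$. So every inequality with coefficients in $\{0,\dots,K\}$ is $h$-narrow. Since $h=O(\log K/\log\log K)$, we obtain the following.

**Corollary 3.2.** *The lower bound in (1) holds.*

An inequality with at most $h$ distinct positive coefficients is also $h$-narrow, however large they are. Among the operations of [12, Section 3], splitting a node, contracting a path and subdividing a star create no new coefficient value. Adding a universal node or a universal complete graph creates at most one. This gives our second consequence.

**Corollary 3.3.** *Start from all valid inequalities with $0/1$ coefficients. Apply the operations of [12] arbitrarily often, but add a universal node or complete graph at most $h-1$ times in each derivation. The resulting inequalities that are valid for $\bar P(G_h)$ leave a gap of at least $1+1/(28800h)$.*

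## 4. Inequalities of small defect

In this section we show that Corollary 3.2 is best possible up to a constant factor. Throughout, $G$ is a plane subcubic graph. Fix an integer $k\ge8$ and put
$$\varepsilon=2^{-k},\qquad L=k/\varepsilon,\qquad R=2^L.$$

We use the following theorem of Lipton and Tarjan [16]. There is a constant $c_0\geq 1$ such that, for every $K\ge1$, every planar graph on $n$ nodes has a set of at most $c_0n/\sqrt K$ nodes whose removal leaves components with at most $K$ nodes.

**Theorem 4.1.** *If $K\ge c_0^2R^2/\varepsilon^4$, then $wy\ge(1-165\varepsilon)\tau(w)$ for all $w\ge0$ and all $y\in Q_K(G)$.*

Fix such a $K$ and a point $y\in Q_K(G)$.

### 4.1. The tree of a laminar family

Let $\mathcal C$ be a laminar family of odd cycles. If $v$ has degree three, count for each pair of edges at $v$ the members of $\mathcal C$ that use this pair. Let $m_v=m_v(\mathcal C)$ be the smallest of the three numbers. For other nodes put $m_v=0$. The left side of the load inequality of $\mathcal C$ is then
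$$\operatorname{val}(\mathcal C)=\sum_{C\in\mathcal C}y(C)-\sum_v y(v)\,m_v(\mathcal C).$$
Since $y\in Q_K(G)$, we have $\operatorname{val}(\mathcal C)\ge|\mathcal C|$ whenever $|\mathcal C|\le K$. We define $\operatorname{val}_R(\mathcal C)$ by the same formula, with $\min(m_v(\mathcal C),R)$ in place of $m_v(\mathcal C)$.

Represent $\mathcal C$ by its rooted inclusion tree $T$, whose *edges* are the members of $\mathcal C$. Copies of one cycle are regarded as nested. Map each face of $G$ to the lower end of the innermost member enclosing it, or to the root if there is none. A member separates two faces exactly when it lies on the path of $T$ between their images.

Suppose that $m_v\ge1$. The images of the three faces at $v$ span three paths of $T$ with a common end. We call these paths the *legs* of $v$, and their common end the *apex* of $v$. Each leg consists of the members that use one pair of edges at $v$, so it has at least $m_v$ edges.

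A path of $T$ is *vertical* if it is contained in a path from the root to a leaf. The *height* $g(c)$ of an edge $c$ of $T$ is the largest number of edges of a vertical path whose top edge is $c$. Continue every edge into a child edge of greatest height, when it has one. This partitions the edges of $T$ into vertical paths, called *chains*. The chain containing $c$ has at least $g(c)$ edges.

Finally, let $\Gamma$ be the graph on $\mathcal C$ in which two members are adjacent if they share an end in $T$ and an edge in $G$.

**Lemma 4.2.** (i) *The graph $\Gamma$ is planar. If $m_v\ge1$, the members through $v$ induce a connected subgraph of $\Gamma$.*

(ii) $\sum_v m_v\le2|\mathcal C|$.

**Proof.** Fix a node $x$ of $T$. The faces mapped into one branch of $T$ at $x$ are the faces on one side of a cycle. The branches at $x$ thus give disjoint connected node sets in the dual of $G$.

(i) If two members incident with $x$ share an edge of $G$, the corresponding sets are adjacent in the dual. So the members incident with $x$ induce in $\Gamma$ a minor of the dual. The graph $\Gamma$ is obtained by gluing these planar graphs at single nodes along the tree $T$, and hence is planar.

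Consecutive members of a leg are adjacent in $\Gamma$, and so are the first members of the three legs. This gives the second statement.

(ii) Let $t\ge1$. Suppose that $n\ge1$ nodes $v$ have apex $x$ and $m_v\ge t$. Let $q$ be the number of branches at $x$ that contain a path of $t$ edges starting at $x$. Each of the $n$ nodes is incident with faces in three of these $q$ branches. This yields a simple planar bipartite graph with $n+q$ nodes and $3n$ edges, so $n\le2(q-2)$.

At least $q-2$ of the branches begin a chain that has top node $x$ and at least $t$ edges. Summing over $x$ and $t$ gives (ii). $\square$

### 4.2. Short legs

**Lemma 4.3.** *Let $\mathcal D$ be a laminar family of odd cycles with $y(C)\le1/\varepsilon$ for all $C\in\mathcal D$. Then $\operatorname{val}_R(\mathcal D)\ge(1-\varepsilon)|\mathcal D|$.*

**Proof.** Apply the theorem of Lipton and Tarjan to the graph $\Gamma$ of $\mathcal D$. We obtain a set $\mathcal Z$ of at most $\varepsilon^2|\mathcal D|/R$ members. Partition $\mathcal D$ into groups $\mathcal D_i$, namely the components of $\Gamma-\mathcal Z$ and the singletons of $\mathcal Z$. Each group has at most $K$ members.

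If $v$ lies on no member of $\mathcal Z$, then $\sum_im_v(\mathcal D_i)=m_v(\mathcal D)$ by Lemma 4.2(i). Therefore
$$|\mathcal D|\le\sum_i\operatorname{val}(\mathcal D_i)\le\operatorname{val}_R(\mathcal D)+R\sum_{C\in\mathcal Z}y(C)\le\operatorname{val}_R(\mathcal D)+\varepsilon|\mathcal D|.\qquad\square$$

### 4.3. Long legs

One cycle may belong to legs of very different lengths. The next lemma first reduces these differences by sampling the cycles, and then separates the scales that remain. It uses random shifts in the manner of Baker [3] and Arora [1].

**Lemma 4.4.** *Let $\mathcal C$ be a laminar family of $N$ odd cycles. There are random numbers $\mu_q>0$ and random families $\mathcal D_q$, consisting of copies of members of $\mathcal C$, such that*
$$\mathbb E\sum_q\mu_q\operatorname{val}_R(\mathcal D_q)\le\operatorname{val}(\mathcal C)+18\varepsilon N,\qquad \mathbb E\sum_q\mu_q|\mathcal D_q|\ge(1-144\varepsilon)N.$$

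**Proof.** We work in the tree $T$ of $\mathcal C$ and consider only nodes $v$ with $m_v\ge1$. For $i=1,2,3$, let $S_{v,i}$ consist of the first $m_v-\lfloor\varepsilon m_v\rfloor$ edges of the $i$th leg of $v$, counted from the apex. Let $S_v$ be the subtree formed by these three paths.

At least two legs descend from the apex, and the third is a union of at most two vertical paths. An edge of $S_v$ either lies above the apex or is followed downwards by at least $\lfloor\varepsilon m_v\rfloor$ edges of its leg. Hence
$$g(c)>\varepsilon m_v\qquad\text{for all } c\in S_v.\tag{6}$$

*Cells.* Choose $J$ with $2^J>N/\varepsilon$, and choose $\xi$ uniformly in $\{0,\dots,2^J-1\}$. The *label* of an edge of $T$ is $\xi$ plus the number of edges above it.

For $0\le j\le J+1$, a *cell of order $j$* is a connected component of a set of edges with a common value of $\lfloor\text{label}/2^j\rfloor$. Cells of different orders are regarded as distinct. The whole tree is the only cell of order $J+1$. A cell of order $j\ge1$ has an upper and a lower *half*, possibly empty, according to the parity of $\lfloor\text{label}/2^{j-1}\rfloor$.

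Let $X_v$ be the cell of least order containing $S_v$, and let $j_v$ be its order. The labels of $S_v$ form an interval of at most $2m_v$ integers. Thus
$$\Pr(j_v>j)\le2m_v/2^j\qquad\text{for } 0\le j\le J.\tag{7}$$
Call $v$ *good* if $2^{j_v}\le m_v/\varepsilon$. By (7), $v$ is good with probability at least $1-4\varepsilon$.

A cell of order $j\ge1$ is *busy* if it meets $S_v$ for some good $v$ with $\varepsilon m_v<2^j\le2^{j_v}$. Otherwise it is *free*. These notions depend only on $\xi$.

*Sampling.* Every free cell selects one of its halves by an independent fair coin. It gives the factor $2$ to the selected half and the factor $0$ to the other.

For a cell $X$, let $\rho_X$ be the product of the factors it receives from the free cells of higher order containing it. Let $b(X)$ be the number of busy cells of higher order containing it. If $X$ has order $j$, then
$$\mathbb E(\rho_X\mid\xi)=1,\qquad 2^j\rho_X\in\{0,\,2^{J+1-b(X)}\}.\tag{8}$$
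For an edge $c$ whose cell of order $0$ is $X$, put $\varphi(c)=\rho_X$ and $b(c)=b(X)$.

**Claim 1.** *If a vertical path $P$ lies in a cell $X$ of order $j$, then $\varphi(P)\le2^j\rho_X$, with equality if $P$ has $2^j$ edges.*

**Proof.** This is clear for $j=0$. For $j\ge1$, the part of $P$ in each half of $X$ lies in one cell of order $j-1$. The values of $\rho$ for the two halves are $\rho_X$ and $\rho_X$ if $X$ is busy. They are $2\rho_X$ and $0$, in some order, if $X$ is free. The claim follows by induction. $\square$

**Claim 2.** *If $v$ is good, then*
$$(1-5\varepsilon)m_v\,\rho_{X_v}\le\min_i\varphi(S_{v,i})\le2^{j_v}\rho_{X_v}.$$

**Proof.** The upper bound is Claim 1 applied to a vertical $S_{v,i}$.

For the lower bound, let $j=\max(0,\lfloor\log(\varepsilon m_v)\rfloor)$. Since $S_v$ contains a vertical path with at least $(1-\varepsilon)m_v$ edges, $j\le j_v$. All cells of orders $j+1,\dots,j_v$ that meet $S_v$ are busy. So every cell $X$ of order $j$ that meets $S_v$ has $\rho_X=\rho_{X_v}$.

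Cut the one or two vertical paths of $S_{v,i}$ into their intersections with the cells of order $j$. At most four pieces have fewer than $2^j$ edges, and these contain at most $4\varepsilon m_v$ edges in all. The other pieces contain at least $(1-5\varepsilon)m_v$ edges, and Claim 1 applies to them with equality. $\square$

For a nonnegative weighting $\omega$ of the edges of $T$, that is, of the members of $\mathcal C$, put
$$\Phi(\omega)=\sum_c\omega(c)y(c)-\sum_{v\text{ good}}y(v)\min_i\omega(S_{v,i}).$$
The function $\Phi$ is nondecreasing in each $\omega(c)$, because $c\in S_v$ implies that the cycle $c$ passes through $v$. By Claim 2, (8), Lemma 4.2(ii) and $y\le\mathbf 1$,
$$\mathbb E\,\Phi(\varphi)\le\sum_c y(c)-(1-4\varepsilon)(1-5\varepsilon)\sum_v y(v)m_v\le\operatorname{val}(\mathcal C)+18\varepsilon N.\tag{9}$$

*Separating the scales.* Choose $\eta$ uniformly in $\{0,\dots,L-1\}$, independently of everything else. The *class* of an edge or a cell is $\lfloor(b+\eta)/L\rfloor$, where $b$ is its value defined above. *Discard* an edge $c$ if, for some good $v$ with $c\in S_v$, the classes of $c$ and $X_v$ differ.

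Let $\omega_q$ be the restriction of $\varphi$ to the undiscarded edges of class $q$, and put
$$\mu_q=2^{J+1+\eta-(q+1)L}.$$
By (8), $\omega_q/\mu_q$ is integral. Let $\mathcal D_q$ contain $\omega_q(c)/\mu_q$ copies of each $c$.

If $v$ is good, then $\omega_q$ vanishes on $S_v$ unless $q$ is the class of $X_v$. For that class, $\min_i\omega_q(S_{v,i})/\mu_q$ is at most $m_v(\mathcal D_q)$. By Claim 2 and (8), it is also at most $R$. Consequently,
$$\sum_q\mu_q\operatorname{val}_R(\mathcal D_q)\le\sum_q\Phi(\omega_q)=\Phi\Big(\sum_q\omega_q\Big)\le\Phi(\varphi).$$
Together with (9), this proves the first inequality of the lemma.

To prove the second, let $n(c)$ be the number of busy cells containing $c$ whose order $j$ satisfies $2^j\le g(c)/\varepsilon^2$.

**Claim 3.** $\mathbb E\sum_c n(c)\le144kN$.

**Proof.** At most $2k$ orders satisfy $g(c)<2^j\le g(c)/\varepsilon^2$. They contribute at most $2kN$ in all. It remains to count, for each busy cell $X$ of order $j$, its edges of height at least $2^j$.

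These edges lie on chains with at least $2^j$ edges, and each chain has at most $2^j$ edges in $X$. Every chain meeting $X$ has its top edge in $X$, except possibly one that enters through the top node of $X$. A chain $P$ has its top edge in one cell of each order. The chains that start inside the cells therefore contribute at most
$$\sum_P\ \sum_{j:\,2^j\le|P|}2^j\le2N.$$

The entering chains contribute at most $2^j$ for each busy cell of order $j$. A node $v$ can make cells of order $j$ busy only if $\varepsilon m_v<2^j\le m_v/\varepsilon$, which allows at most $2k$ orders, and only if $j_v\ge j$.

The set $S_v$ is a union of at most four vertical paths with at most $3m_v$ edges in all. So it meets at most $3m_v/2^j+8$ cells of order $j$. By (7), the expected contribution of $v$ at order $j$ is at most
$$(3m_v+8\cdot2^j)\Pr(j_v\ge j)\le3m_v+32m_v=35m_v.$$
By Lemma 4.2(ii), these contributions sum to at most $140kN$. Adding the three bounds proves the claim. $\square$

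If $v$ is good and $c\in S_v$, then $2^{j_v}\le g(c)/\varepsilon^2$ by (6). Hence
$$b(c)-n(c)\le b(X_v)\le b(c).$$
Given $\xi$, the edge $c$ is thus discarded with probability at most $n(c)/L$, independently of the coins. By (8) and Claim 3, the expected discarded weight is at most $144kN/L=144\varepsilon N$. The expected total weight of $\varphi$ is $N$, and the second inequality follows. $\square$

### 4.4. Proof of Theorem 4.1

Let $\mathcal C$ be a laminar family of $N$ odd cycles. If all its members satisfy $y(C)\le1/\varepsilon$, then Lemmas 4.3 and 4.4 give
$$\operatorname{val}(\mathcal C)\ge(1-\varepsilon)(1-144\varepsilon)N-18\varepsilon N\ge(1-163\varepsilon)N.$$

We claim that in every case $\operatorname{val}(\mathcal C)\ge(1-165\varepsilon)N$. We may assume that $\operatorname{val}(\mathcal C)<N$. By (3), $\sum_{C\in\mathcal C}y(C)<3N/2$, so at most $3\varepsilon N/2$ members have $y(C)>1/\varepsilon$. Removing them increases no load. Applying the previous bound to the remaining family proves the claim.

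For rational $w$, take $\lambda$ from Lemma 2.2 and clear denominators to obtain a laminar family. The claim gives
$$wy\ge\sum_v\ell_\lambda(v)y(v)\ge(1-165\varepsilon)|\lambda|\ge(1-165\varepsilon)\tau(w).$$
The statement for real $w$ follows by continuity. $\square$

**Corollary 4.5.** *The upper bound in (1) holds.*

**Proof.** For large $K$, take the largest $k$ allowed by Theorem 4.1. Then $k\le\log\log K$ and $\log K=O(k2^k)$. Hence $\varepsilon=O(\log\log K/\log K)$. For bounded $K$, use $\gamma(K)\le3/2$, which holds because the odd cycle inequalities have defect one. $\square$

## 5. Concluding remarks

We have studied how closely inequalities with small coefficients approximate the minimum deleted weight in planar subcubic graphs. The cuts of [12] leave the worst-case gap at $3/2$. Load inequalities on at most $K$ odd cycles reduce it to $1+O(\log\log K/\log K)$. No family with coefficients in $\{0,\dots,K\}$ achieves a better order, whatever the size of its supports. We have made no attempt to optimize the constants, and these worst-case results do not address the practical performance reported in [12].

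The lower bound applies to every class of graphs that contains the planar subcubic graphs. The upper bound relies on Lemma 2.1, which fails in graphs with nodes of degree four. It would be interesting to know whether the rate in (1) remains correct in planar graphs of maximum degree four, where the BISP is NP-hard.
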